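# FILL-IN OF WELL-CONDITIONED PROJECTIONS IN TREE-SPARSE KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The tree-sparse KKT algorithm for multistage stochastic programs removes $m$ local constraints on $n$ variables through a null space basis and then computes a Cholesky factor of the projected Hessian. We study what a bound $\kappa$ on the condition number of that basis costs, for diagonal Hessians and with factor entries counted symbolically. For a single budget equation and $\kappa\ge2$, the smallest factor over all bases and pivot orders has $\Theta(n+\kappa^{-2}n\log\log n)$ entries. For arbitrary $m\le n/16$ constraints and fixed $\kappa>1$, we construct a basis whose factor has $O(mn\log\log(n/m))$ entries. This is optimal in the worst case if $m$ is bounded or $m\ge2^{11}\kappa^2\log(n/m)$.

*Mathematics Subject Classification.* 65F50, 65F35, 90C15.

*Key words and phrases.* Local Sparsity, Null Space Basis, Cholesky Fill-in, Lower Bounds.

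## 1. Introduction

Multistage planning models typically impose budget equations or similar balance conditions at every node of the scenario tree. These constraints are few, but each involves many variables. A direct KKT solver has to dispose of them without losing either sparsity or accuracy, and we ask how far the two aims are compatible.

The tree-sparse algorithm of Steinbach [18] projects into the null space of the local constraints and then factors the projected Hessian in each node. In [18, Sect. 5] the choice of this projection is identified as the decisive step for local sparsity, since it governs both fill-in and stability. A good choice is found there by hand for one asset management model, and constraints with unit coefficients are named as a favorable case. The general question is left open.

Sparse null space bases have been studied extensively. Finding a sparsest one is NP-hard [3], and practical methods include the turnback algorithm and its relatives [1, 7]. For a few dense constraints, Howell [11] constructs bases that preserve sparsity, and Scott and Tůma [17] propose methods that balance sparsity against stability. Two bounds serve as our points of comparison, for $m$ constraints on $n$ variables and a diagonal Hessian. Turnback bases give factors with $O(mn)$ entries but may be badly conditioned. The orthonormal multiscale bases of Tausch and White [19], see also [8], give $O(mn\log(n/m))$ entries. This is the best bound we know from the literature under bounded conditioning, and a theorem of Cheon and Shader [2] shows that the logarithm is necessary for exactly orthonormal bases when $m=1$.

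We prove that bounded conditioning has an unavoidable but much smaller price. Throughout, Hessians are diagonal, factor entries are counted symbolically, and $n\ge16m$.

- For the single equation $x_1+\dots+x_n=\text{const}$, the smallest factor attainable with condition number at most $\kappa\ge2$ has $\Theta(n+\kappa^{-2}n\log\log n)$ entries. Linear memory and bounded conditioning are thus incompatible even for unit coefficients.
- For every constraint matrix and every fixed $\kappa>1$, there is a basis whose factor has $O(mn\log\log(n/m))$ entries.
- This bound and the associated operation count are optimal in the worst case if $m$ is bounded or $m\ge2^{11}\kappa^2\log(n/m)$. The intermediate range of $m$ is not settled.

Classical lower bounds on fill-in, such as [9], concern all orderings of a given graph. Here the graph itself is at the algorithm's disposal, and only a spectral condition restricts it. We show that the basis must contain many vectors in each of about $\log\log(n/m)$ widely separated size ranges. Counting over such ranges, like the matching recursion on blocks of polynomially shrinking size, is familiar from superconcentrators of bounded depth [5, 16]. Our construction keeps the nested null spaces of [19] and combines them with expander graphs [10] and the solution of the Kadison–Singer problem [12, 14].

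Sect. 2 fixes the cost model. The lower bounds are proved in Sect. 3, and the construction follows in Sect. 4. In Sect. 5 we combine them and return to scenario trees. Sect. 6 lists what remains open.

## 2. Problem class

**2.1. Local projections.** Consider one node with local constraint matrix $F\in\mathbf R^{m\times n}$ of full rank. The algorithm in [18] uses a factorization $F=L\,(I\ \ 0)\,U$ with $L$ lower triangular and $L,U$ non-singular. Writing $U^{-1}=(Q\ \ Z)$, the columns $z_c$ of $Z$ form a basis of the null space $N(F)$. The projected Hessian is $Z^*HZ$.

Let $\operatorname{cond}(Z)$ be the ratio of the extreme singular values of $Z$. Clearly $\operatorname{cond}(U)\ge\operatorname{cond}(Z)$. Conversely, scale any basis $Z$ to have smallest singular value 1, and take for $Q$ the orthonormal basis of the range $R(F^*)$ given by a QR factorization of $F^*$. Then $FQ$ is lower triangular and $\operatorname{cond}(U)=\operatorname{cond}(Z)$. It therefore suffices to study $Z$.

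*Notational convention.* Logarithms are natural unless a base is shown. We write $e=(1,\dots,1)^*$, $e_u$ for unit vectors, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, and $\operatorname{nnz}$ for the number of nonzeros. Indices $u\in\{1,\dots,n\}$ are called *variables*. The matrix $F$ has columns $a_u$, and $F_J$ consists of those with $u\in J$. Vectors on a subset of the variables are extended by zero. We assume
$$r:=n/m\ge16,$$
so that $\log\log r>1$.

*Cost measures.* The basis is chosen a priori, whereas the positive diagonal matrix $H$ contains barrier terms and changes in every iteration. The pattern of $Z^*HZ$ is then the *column graph*, in which two columns of $Z$ are adjacent if their supports meet. We number the columns in pivot order, so that minimizing over $Z$ includes minimizing over all orders.

In the *filled graph*, $c<c'$ are adjacent if the column graph joins them by a path whose inner vertices all precede $c$. This is the symbolic pattern of the Cholesky factor [13]. Let $B_c$ consist of $c$ and its later neighbors in the filled graph, and put
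$$d_c:=|B_c|,\qquad \operatorname{mem}(Z):=\sum_c d_c,\qquad \operatorname{ops}(Z):=\sum_c d_c^2 .$$
These are the number of entries of the factor and, up to a constant, the operation count of the sparse Cholesky algorithm. By the Cauchy–Schwarz inequality,
$$\operatorname{ops}(Z)\ge\operatorname{mem}(Z)^2/n. \tag{1}$$

*Discussion.* Both measures are invariant under column scaling, and they can only grow if the Hessian pattern is enlarged. Our lower bounds therefore apply after optimal scaling and to every pattern that contains the diagonal. They concern explicitly stored Cholesky factors, as in [18]. They say nothing about implicit representations of the factor or about methods that avoid the projection.

Without a restriction on conditioning one can achieve $d_c\le m+1$ by the turnback idea [1]. Scan the $a_u$ from left to right while keeping a basis of those already seen. Whenever the new one closes a circuit, output the null vector on that circuit and discard the circuit's oldest member. If $z_c$ is output in step $u$, each later neighbor of $c$ involves a variable $\le u$. It therefore discards one of the at most $m$ variables kept after step $u$, which proves the bound.

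**2.2. Elimination trees.** The parent of a column $c$ is its first later neighbor in the filled graph, if there is one. The resulting forest has the following standard properties [13].

(E1) $B_c$ is a clique of the filled graph and consists of $c$ and ancestors of $c$.

(E2) If $c'\in B_c$, then $c'\in B_x$ for every $x$ on the tree path from $c$ to $c'$.

(E3) An edge that leaves the subtree of $x$ ends in $B_x\setminus\{x\}$.

Here (E3) follows from the first two. We say that $c$ *meets* $u$ if $u\in\operatorname{supp}z_c$. The first column meeting $u$ is denoted by $f(u)$ and is said to *hold* $u$. All columns meeting $u$ lie in $B_{f(u)}$.

## 3. Lower bounds

*Regularity conditions.* In this section we assume, for some $\lambda\ge1$:

(A1) $FF^*=I$, and any $m$ columns of $F$ are linearly independent.

(A2) $\|F_J\|^2\le\lambda\max(|J|,m)/n$ for every set $J$ of variables.

Let $Z$ be any basis of $N(F)$ with $\operatorname{cond}(Z)\le\kappa$, scaled so that its singular values lie in $[1,\kappa]$. By (A1), every nonzero null vector has more than $m$ nonzeros. Hence any $n-m$ rows of $Z$ are linearly independent, and $f(u)$ is defined for all $u$. We set
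$$\mu:=\max\Big(1,\frac{\operatorname{mem}(Z)}{mn}\Big),\qquad s_c:=|\{u: c\in B_{f(u)}\}|\ \ge\ |\operatorname{supp}z_c| .$$

**Lemma 1.** *We have $mn/2\le\operatorname{nnz}(Z)\le\sum_c s_c\le4\operatorname{mem}(Z)$.*

*Proof.* Each of the $n-m\ge n/2$ columns has more than $m$ nonzeros, so only the last inequality needs proof. Let $g_c$ be one plus the degree of $c$ in the filled graph. Then $\sum_cg_c\le2\operatorname{mem}(Z)$.

If $c\in B_{f(u)}$, every column meeting $u$ is equal or adjacent to $c$ by (E1). The $s_c$ corresponding rows of $Z$ thus have their nonzeros in at most $g_c$ columns. Their rank is $\min(s_c,n-m)\ge s_c/2$, so $s_c\le2g_c$. □

**3.1. Separation of scales.** If the factor is small, deleting a few columns cuts the variables into pieces of any prescribed size. Changing signs on these pieces turns the rows of $F$ into vectors with a large component in $N(F)$, and only the deleted columns can represent that component. The next two lemmas make this precise.

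**Lemma 2.** *For every $t\ge1$ there are a set $X$ of at most $2n\sqrt{\mu/t}$ columns and a partition of the variables into pieces of size at most $tm$ such that each column outside $X$ is supported in one piece.*

*Proof.* Put $D:=m\sqrt{\mu t}$. Initially let $X$ consist of the columns with $d_c>D$, of which there are at most $\mu mn/D$. Visit the other columns in increasing order. If the subtree of the current column $x$ holds more than $tm$ unmarked variables, mark them all and add $B_x$ to $X$. This happens at most $n/(tm)$ times, so finally
$$|X|\le\frac{\mu mn}{D}+\frac{Dn}{tm}=2n\sqrt{\mu/t}.$$

Let $K$ be a component of the column graph after deletion of $X$, and let $c$ be its last column. By (E3), $K$ lies in the subtree of $c$. This subtree therefore holds every variable $u$ met by $K$.

Suppose that such a $u$ was marked at a column $x<c$. Then $f(u)$ lies in the subtree of $x$, while $c$ does not. There is a path from $f(u)$ to $c$ whose vertices after the first belong to $K$. By (E3) one of them lies in $B_x\subseteq X$, a contradiction.

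Thus all variables met by $K$ were unmarked when $c$ was visited. Since $c\notin X$, there are at most $tm$ of them. These sets of variables are disjoint for different components, and we complete them to a partition by singletons. □

**Lemma 3.** *Let $16\kappa^2\lambda\mu\le t\le r/(2\lambda)$. There are a set $Y_t$ of columns and a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that*
$$|Y_t|\le2n\sqrt{\mu/t},\qquad s_c\le mt^2\quad\forall c\in Y_t, \tag{2}$$
*and the orthogonal projector $P_t$ onto $\operatorname{span}\{z_c:c\in Y_t\}$ satisfies*
$$\|P_t\Sigma F^*\|_{\rm HS}^2\ge\frac{m}{4\kappa^2}. \tag{3}$$

*Proof.* Take $X$ and the pieces $J$ from Lemma 2. Then $Y_t:=\{c\in X:s_c\le mt^2\}$ satisfies (2). By (A2), every piece has $\|F_J\|^2\le\rho:=\lambda t/r\le1/2$.

Give each piece an independent uniform sign, and let $\Sigma$ be the resulting diagonal matrix. Since $ZZ^*\ge I-F^*F$,
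$$\mathbf E\sum_c\|F\Sigma z_c\|^2\ \ge\ m-\mathbf E\|F\Sigma F^*\|_{\rm HS}^2\ =\ m-\sum_J\|F_JF_J^*\|_{\rm HS}^2\ \ge\ m-\rho m\ \ge\ \frac m2 .$$
Columns outside $X$ contribute nothing to the left side, because $F\Sigma z_c=\pm Fz_c=0$ for them. Any column contributes
$$\mathbf E\|F\Sigma z_c\|^2=\sum_J\|F_J(z_c)_J\|^2\le\rho\kappa^2 .$$
By Lemma 1 at most $4\mu n/t^2$ columns have $s_c>mt^2$. Together they contribute at most $4\kappa^2\lambda\mu m/t\le m/4$.

Hence $\sum_{c\in Y_t}\|F\Sigma z_c\|^2\ge m/4$ for some choice of signs. Now (3) follows from $\sum_{c\in Y_t}z_cz_c^*\le\kappa^2P_t$. □

We will use (3) to show that $Y_t$ is expensive. By (2), these expenses add up over widely separated values of $t$.

**Lemma 4.** *Let $r>2\lambda$, $0<\alpha\le\kappa^{-2}$, and $t_0:=256\lambda\mu^2\alpha^{-4}$. Suppose that weights $0\le w_c\le s_c$ satisfy $\sum_{c\in Y_t}w_c\ge\alpha mn$ whenever $t_0\le t\le r/(2\lambda)$. Then*
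$$\sum_cw_c\ \ge\ \frac{\alpha mn}{2}\,\log_8\frac{\log(r/(2\lambda))}{\log t_0}. \tag{4}$$

*Proof.* Lemma 3 applies to these $t$ since $t_0\ge16\kappa^2\lambda\mu$. By (2), the columns in $Y_t$ with $s_c\le mt^{1/4}$ have total weight at most $2mn\sqrt\mu\,t^{-1/4}\le\alpha mn/2$. The columns with
$$mt^{1/4}<s_c\le mt^2$$
therefore have total weight at least $\alpha mn/2$. For $t=t_0^{8^i}$, $i=0,1,\dots$, these ranges are disjoint. The number of such $t$ not exceeding $r/(2\lambda)$ is at least the logarithm in (4). □

**3.2. A budget equation.** The row $F=n^{-1/2}e^*$ satisfies (A1) and (A2) with $\lambda=1$.

**Theorem 1.** *Let $n\ge16$. Every basis $Z$ of $N(e^*)$ with $\operatorname{cond}(Z)\le\kappa$ satisfies*
$$\operatorname{nnz}(Z)\ \ge\ \frac{n}{8\kappa^2}\,\log_8\frac{\log(n/2)}{\log(2^{16}\mu^2\kappa^8)},\qquad \mu=\max(1,\operatorname{mem}(Z)/n). \tag{5}$$
*In particular, $\operatorname{mem}(Z)=\Omega(n+\kappa^{-2}n\log\log n)$ with an absolute constant.*

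*Proof.* All entries of $\Sigma F^*$ have modulus $n^{-1/2}$. Hence (3) forces the columns in $Y_t$ to meet at least $n/(4\kappa^2)$ variables. Lemma 4 with $w_c=|\operatorname{supp}z_c|$ and $\alpha=1/(4\kappa^2)$ gives (5).

Lemma 1 gives $\operatorname{mem}(Z)\ge n/8$. For the second claim we may therefore assume that $n$ is large and $\kappa^2\le\log\log n$. We may also assume $\mu\le\log\log n$, since otherwise there is nothing to prove. The logarithm to base 8 in (5) is then $\Omega(\log\log n)$, and $\operatorname{mem}(Z)\ge\operatorname{nnz}(Z)/4$. □

Inequality (5) also shows that sparsity of $U^{-1}$ alone is a misleading objective. If $\kappa$ and $\operatorname{nnz}(Z)/n$ are bounded, then $\operatorname{mem}(Z)=\Omega(n^{1+\gamma})$ for some $\gamma>0$ depending on these bounds.

**3.3. Many constraints.** To gain a factor $m$, we need constraints for which no group of $m$ variables is concentrated in a few directions.

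(A3) $\|a_u\|^2\le64/r$ for all $u$. For $|J|\le m$ and every integer $j\ge0$, any $j$ or fewer eigenvalues of $F_J^*F_J$ sum to at most $64(j+\log r)/r$.

Splitting an arbitrary $J$ into $\lceil|J|/m\rceil$ sets of size at most $m$ shows that (A3) implies (A2) with $\lambda=128(1+\log r)$.

**Lemma 5.** *Let $m\ge\log r$, and let $G\in\mathbf R^{m\times n}$ have independent standard normal entries. With probability at least $1-3\exp(-m/2)$, the matrix $F=(GG^*)^{-1/2}G$ satisfies (A1) and (A3).*

*Proof.* Condition (A1) holds almost surely. We use three standard facts [4]:

- A 1-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$.
- The event $\sigma_{\min}(G)<\sqrt n-\sqrt m-x$ has probability at most $\exp(-x^2/2)$.
- An $m\times m$ standard normal matrix has expected norm at most $2\sqrt m$.

With $x=\sqrt n/4$ we get $GG^*\ge(n/4)I$, except with probability $\exp(-n/32)$. With $x=3\sqrt m$, all columns of $G$ have squared norm at most $16m$, except with probability $n\exp(-9m/2)\le\exp(-5m/2)$.

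For $|J|=m$ and $1\le j\le m$, the Euclidean norm of the $j$ largest singular values of $G_J$ is 1-Lipschitz and has mean at most $2\sqrt{jm}$. Take $x^2=8m\log r$. The squares of all these norms are then at most $8jm+16m\log r$, except with probability $m\binom nm r^{-4m}\le m(3r^{-3})^m$.

Each of the three exceptional probabilities is at most $\exp(-m/2)$. Outside these events, (A3) follows from $F_J^*F_J\le(4/n)G_J^*G_J$, using interlacing for $|J|<m$. □

**Theorem 2.** *Let $r=n/m\ge16$, $\kappa\ge1$, and $m\ge2^{11}\kappa^2\log r$. With probability at least $1-3\exp(-m/2)$, a standard normal $G\in\mathbf R^{m\times n}$ has the following property. Every basis $Z$ of $N(G)$ with $\operatorname{cond}(Z)\le\kappa$ satisfies*
$$\operatorname{mem}(Z)=\Omega(\kappa^{-4}mn\log\log r),$$
*with an absolute constant.*

*Proof.* By Lemma 5 we may replace $G$ by a matrix $F$ with the same null space that satisfies (A1)–(A3), with $\lambda=128(1+\log r)$. As before, Lemma 1 lets us assume that $r$ is large and $\kappa^4,\mu\le\log\log r$. Put
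$$\beta:=2^{-11}\kappa^{-2},\qquad\alpha:=2\beta^2,$$
and fix $t\in[t_0,r/(2\lambda)]$ with $t_0$ from Lemma 4. Then $\log r\le\beta m$. Since $t_0\ge\mu/\beta^2$, we also have $|Y_t|\le2\beta n$. We claim that
$$S:=\sum_{c\in Y_t}s_c=\sum_u|Y_t\cap B_{f(u)}|\ \ge\ \alpha mn. \tag{6}$$

(a) *Groups.* A leaf of the elimination forest holds its entire support, hence more than $m$ variables. There are thus at most $r$ leaves, and the forest can be partitioned into at most $r$ ascending paths. On each path, list the variables it holds by increasing $f(u)$. Cut the list into consecutive groups of $m$ variables, the last one possibly smaller. This gives at most $2r$ groups.

For a group $J$, let $\Pi_J$ be the tree path from the holder of its first variable up to, but excluding, the holder of its last variable. The paths $\Pi_J$ are pairwise disjoint.

(b) *Columns meeting a group.* Call $u$ *good* if $|Y_t\cap B_{f(u)}|\le\beta m$, and *bad* otherwise. At most $S/(\beta m)$ variables are bad.

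Let $j_J$ be the number of columns in $Y_t$ that meet a good variable of $J$. Let $c$ be such a column, meeting the good variable $u\in J$, and let $v$ be the last good variable of $J$. Both $c$ and $f(v)$ lie on the path from $f(u)$ to the root. If $c$ is strictly below $f(v)$, then $c\in\Pi_J$. Otherwise $c\in B_{f(v)}$ by (E2). Hence $j_J\le\beta m+|Y_t\cap\Pi_J|$, and
$$\sum_Jj_J\le2r\beta m+|Y_t|\le4\beta n .$$

(c) *Comparison with (3).* By (b), the range of $P_t$ lies in an orthogonal sum of the coordinate space of the bad variables and, for each group $J$, a subspace of dimension at most $j_J$ supported on its good variables. Projecting $\Sigma F^*$ onto the latter subspace gives a squared Frobenius norm of at most the sum of the $j_J$ largest eigenvalues of $F_J^*F_J$. Thus (3) and (A3) yield
$$512\beta m=\frac{m}{4\kappa^2}\le\frac{64}{r}\Big(\frac{S}{\beta m}+4\beta n+2r\log r\Big)\le64\Big(\frac{S}{\beta n}+6\beta m\Big).$$
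This proves (6).

Now apply Lemma 4 with $w_c=s_c$. We have $\log t_0=O(\log\log r)$, so the logarithm to base 8 in (4) is $\Omega(\log\log r)$. Lemma 1 completes the proof. □

## 4. Nested projection algorithm

We split the variables into blocks, treat the null space of each block recursively, and add a basis of the orthogonal complement. With two blocks per step this is the scheme of [19], which has logarithmic depth. We use polynomially many blocks per step and arrange that each block is still met by only $O(m)$ new columns. The different steps produce mutually orthogonal subspaces, so their condition numbers do not multiply.

Conditions (A1)–(A3) are no longer assumed. Fix $0<\eta\le1/2$.

**4.1. Splitting.** We need two tools. The first is a sparse pattern for coupling the blocks.

**Lemma 6.** *There is $w=w(\eta)$ such that for every $b=2^k\ge4$ some $W\in\mathbf R^{b\times(b-1)}$ has $e^*W=0$, at most $w$ nonzeros per row, and all singular values in $[1-\eta,1+\eta]$.*

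*Proof.* Expander graphs [10] provide symmetric stochastic matrices $K_i$ of order $2^i$, with a uniformly bounded number of nonzeros per row, such that $\|K_ix\|\le\|x\|/2$ for $x\perp e$. Write $x\in\mathbf R^{b-1}$ as $(x_0,\dots,x_{k-1})$ with levels $x_i\in\mathbf R^{2^i}$. Define $T\in\mathbf R^{(b-2)\times(b-1)}$ by
$$(Tx)_i:=x_i-\begin{pmatrix}K_{i-1}x_{i-1}\\K_{i-1}x_{i-1}\end{pmatrix},\qquad i=1,\dots,k-1 .$$
Then $Te=0$. Moreover, $T$ respects the orthogonal decomposition into vectors with zero sum on every level and vectors constant on every level.

On the first part $x_0=0$, and $T$ is the identity minus a map of norm at most $1/\sqrt2$. On the second part, in orthonormal coordinates, $T$ acts as $y\mapsto(y_i-\sqrt2\,y_{i-1})_i$. The adjoint of this map changes norms by a factor between $\sqrt2-1$ and $\sqrt2+1$. Hence all $b-2$ singular values of $T$ lie in $[1/4,3]$.

Choose a polynomial $p$ with $|\sigma p(\sigma^2)-1|\le\eta$ on that interval. Then $T^*p(TT^*)$ has singular values in $[1-\eta,1+\eta]$ and columns orthogonal to $e$. Its rows have boundedly many nonzeros because the rows and columns of $T$ do. To obtain $W$, append a zero row and then the unit column proportional to $(1,\dots,1,1-b)^*$. □

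The second tool makes the blocks look alike. It rests on the following form of the Kadison–Singer theorem [14], due to Kyng, Luh, and Song [12]. For any finite family of vectors $v_u$ there are signs such that
$$\Big\|\sum_u\pm v_uv_u^*\Big\|\le4\,\Big\|\sum_u\|v_u\|^2v_uv_u^*\Big\|^{1/2}. \tag{7}$$
(For rational data and with 13 in place of 4, the signs can be found in polynomial time [6].) We apply (7) by repeated halving, as in [15].

**Lemma 7.** *Let $F$ have $\nu$ columns and at most $m$ rows, with $FF^*=I$. Let $b=2^k\ge4$ and $\nu\ge600b\eta^{-4}$. The variables can be partitioned into $J_0,J_1,\dots,J_b$ so that, with $F_g:=F_{J_g}$ and $A:=I-F_0F_0^*$,*
$$|J_0|\le600mb\eta^{-4},\qquad|J_g|\le\frac{2\nu}b,\qquad\Big\|F_gF_g^*-\frac Ab\Big\|\le\frac{\eta^2}{b}\qquad(g\ge1). \tag{8}$$

*Proof.* Put $\theta:=\eta^4/(300b)$ and $J_0:=\{u:\|a_u\|^2>\theta/2\}$. The bound on $|J_0|$ follows from $\sum_u\|a_u\|^2\le m$.

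For $u\notin J_0$ let $v_u:=(a_u,\nu^{-1/2})$. Then $\|v_u\|^2\le\theta$ and $M:=\sum_{u\notin J_0}v_uv_u^*\le2I$. Halve this family $k$ times, each time using the signs from (7).

Suppose that the sum $M'$ over a part at depth $i$ satisfies $\|2^iM'-M\|\le1$. Then $\|M'\|\le3\cdot2^{-i}$, and the sum $M''$ over either half satisfies
$$\|2^{i+1}M''-2^iM'\|\le4\sqrt{3\theta2^i}.$$
Over $i<k$ these errors add up to at most $17\sqrt{\theta b}\le\eta^2$. The supposition therefore holds inductively, and each final sum differs from $M/b$ by at most $\eta^2/b$ in norm. Its two diagonal blocks give the last two bounds in (8). □

**4.2. Projection.** In the situation of Lemma 7, let $\mathcal C:=\bigoplus_{g\ge1}R(F_g^*)$. We have the orthogonal decomposition
$$N(F)=\mathcal K\oplus\bigoplus_{g\ge1}N(F_g),\qquad\mathcal K:=N(F)\cap(\mathbf R^{J_0}\oplus\mathcal C). \tag{9}$$

**Lemma 8.** *The space $\mathcal K$ has a basis of at most $|J_0|+mb$ vectors, with singular values in $[(1-\eta)^3,(1+\eta)^3]$, such that each $J_g$ with $g\ge1$ is met by at most $(w+2)m$ of them.*

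*Proof.* After an orthogonal transformation of the rows of $F$, we may assume that $A$ is diagonal. Let $F'$ consist of the $m'$ rows with $A_{ii}\ge\eta$ and $F''$ of the others. Split $A$ into $A'$ and $A''$ accordingly.

(a) *Satisfying the rows $F'$.* By (8), for $g\ge1$,
$$(1-\eta)A'/b\le F_g'F_g'^*\le(1+\eta)A'/b .$$
Hence $E_g:=F_g'^*(F_g'F_g'^*)^{-1}(A'/b)^{1/2}$ has singular values in $[1-\eta,1+\eta]$. The product $F_g'E_g=(A'/b)^{1/2}$ does not depend on $g$.

Let $C_g$ be an orthonormal basis of $R(F_g^*)\cap N(F_g')$, and set
$$V:=\big(\operatorname{Diag}(E_1,\dots,E_b)(W\otimes I_{m'})\quad\operatorname{Diag}(C_1,\dots,C_b)\big).$$
This matrix has $\dim\mathcal C-m'$ columns, all in $\mathcal C$, and $F'V=0$ because $e^*W=0$. Its two parts have orthogonal ranges, so its singular values lie in $[(1-\eta)^2,(1+\eta)^2]$. Each $J_g$ is met by at most $(w+1)m$ of its columns.

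(b) *Satisfying the rows $F''$.* For $x\in R(V)$ define a correction on $J_0$ by
$$\Lambda x:=x-F_0''^*(I-A'')^{-1}F''x .$$
Since $F_0F_0^*=I-A$ is diagonal, we have $F_0''F_0''^*=I-A''$ and $F_0'F_0''^*=0$. Thus $F\Lambda x=0$ and $\Lambda x\in\mathcal K$.

As $x$ vanishes on $J_0$, we have $\|F''x\|^2\le\eta\|x\|^2$. The correction is orthogonal to $x$ and has squared norm at most $\eta\|x\|^2/(1-\eta)$. Therefore $\|x\|\le\|\Lambda x\|\le(1+\eta)\|x\|$, and $\Lambda V$ has singular values in the required interval.

(c) *Completion.* The subspace $N(F_0)\subseteq\mathcal K$ is orthogonal to $R(\Lambda V)$. Append an orthonormal basis of it, which meets no $J_g$ with $g\ge1$.

If $F$ has $m_0$ rows, then $\dim\mathcal K=|J_0|+\dim\mathcal C-m_0$ and $\dim N(F_0)\ge|J_0|-m_0$. The remaining orthogonal complement in $\mathcal K$ thus has dimension at most $m'\le m$. Appending an orthonormal basis of it proves the lemma. □

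**4.3. Recursion.** Start with the block of all variables. A block $J$ of size $\nu$ is processed as follows, where $r_0=r_0(\eta)$ is a sufficiently large constant.

1. If $\nu<r_0m$, output an orthonormal basis of $N(F_J)$ and return.
2. Replace $F_J$ by a matrix with orthonormal rows and the same null space. Apply Lemma 7, with $b$ the largest power of two not exceeding $(\nu/m)^{1/3}$.
3. Process $J_1,\dots,J_b$ recursively.
4. Output the basis from Lemma 8.

We choose $r_0$ so that $\nu\ge r_0m$ implies the hypotheses of Lemma 7 as well as $2\nu/b\le m(\nu/m)^{3/4}$. The pivot order is the order of output.

**Theorem 3.** *For every $\kappa>1$ and every $F\in\mathbf R^{m\times n}$ with $r=n/m\ge16$, of any rank, there is a basis $Z$ of $N(F)$ with $\operatorname{cond}(Z)\le\kappa$ and*
$$\operatorname{nnz}(Z),\ \operatorname{mem}(Z)=O(mn\log\log r),\qquad\operatorname{ops}(Z)=O(m^2n(\log\log r)^2).$$
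*The constants depend only on $\kappa$.*

*Proof.* Choose $\eta$ with $(1+\eta)^3\le\kappa(1-\eta)^3$. By (9), the outputs of the different blocks span mutually orthogonal subspaces with sum $N(F)$. Lemma 8 therefore gives $\operatorname{cond}(Z)\le\kappa$.

A block at depth $i$ has $\nu/m\le r^{(3/4)^i}$, so there are $h=O(\log\log r)$ levels. The number $q_J$ of columns output by the block $J$ itself is $O(m(\nu/m)^{1/3})$. This also holds for terminal blocks. Blocks on one level are disjoint, whence
$$\sum_Jq_J^2=O(hmn),\qquad\sum_Jq_J^3=O(hm^2n). \tag{10}$$

Let $c$ be a column of $J$. Every earlier column belongs to $J$, to a descendant of $J$, or to a block disjoint from $J$. A path from $c$ through earlier columns therefore stays among columns supported in $J$. It follows that each later neighbor of $c$ in the filled graph meets $J$ and belongs to $J$ or to an ancestor of $J$. Lemma 8 gives
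$$d_c\le q_J+h(w+2)m .$$
Summing this inequality and its square, and using (10), proves the bounds on mem and ops.

Finally, the columns of a non-terminal block have at most $q_J|J_0|+(w+2)m\nu=O(m\nu)$ nonzeros. Those of a terminal block have at most $\nu^2=O(m\nu)$. Hence $\operatorname{nnz}(Z)=O(hmn)$. □

## 5. Consequences for local sparsity

**5.1. General constraints.** The bounds of Sects. 3 and 4 match in two ranges.

**Corollary 1.** *Fix $\kappa>1$ and $m_1\ge1$. Let $n\ge16m$, and suppose that $m\le m_1$ or $m\ge2^{11}\kappa^2\log(n/m)$. In the worst case over $F\in\mathbf R^{m\times n}$, the minima of $\operatorname{mem}(Z)$ and $\operatorname{ops}(Z)$ subject to $\operatorname{cond}(Z)\le\kappa$ are*
$$\Theta\big(mn\log\log(n/m)\big)\qquad\text{and}\qquad\Theta\big(m^2n(\log\log(n/m))^2\big),$$
*respectively, with constants depending only on $\kappa$ and $m_1$.*

*Proof.* The upper bounds are Theorem 3. In the second range the lower bound on mem is Theorem 2. In the first range, let $m-1$ constraints fix one variable each, impose a budget equation on the remaining variables, and apply Theorem 1. The lower bound on ops follows from (1). □

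**5.2. The budget equation again.** Here we can also determine the dependence on $\kappa$.

**Theorem 4.** *For $n\ge16$ and $\kappa\ge2$, the minimum of $\operatorname{mem}(Z)$ over all bases of $N(e^*)$ with $\operatorname{cond}(Z)\le\kappa$ is $\Theta(n+\kappa^{-2}n\log\log n)$, with absolute constants.*

*Proof.* By Theorems 1 and 3, only the upper bound for $\kappa\ge16$ remains. Put $q:=\lfloor\kappa^2/256\rfloor$. Arrange the variables in $\lceil n/q\rceil$ binary trees of height at most $\log_2q$.

For each non-root $u$ with parent $\pi(u)$ take the column $e_u-e_{\pi(u)}$, and order these columns by decreasing depth. Append a basis $Z_0$ of the zero-sum vectors on the roots, with singular values in $[1,2]$. It is taken from Theorem 3, or is orthonormal if there are fewer than 16 roots.

The trees have degree at most 3, so $\|Z\|^2\le6+4$. If $x=Zy$, the coefficient of $e_u-e_{\pi(u)}$ is the sum of $x$ over the subtree of $u$. The remaining coefficients are mapped by $Z_0$ to the sums over the whole trees. Let $S$ be the operator that sums over children, so that $\|S\|\le\sqrt2$. Then
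$$\|y\|\le\Big\|\sum_{0\le i\le\log_2q}S^ix\Big\|\le4\sqrt q\,\|x\| .$$
Hence $\operatorname{cond}(Z)\le16\sqrt q\le\kappa$.

The later neighbors of the column of $u$ are among the columns of its sibling and its parent and, if $\pi(u)$ is a root, the columns of $Z_0$ meeting $\pi(u)$. Each tree is attached to $Z_0$ through one variable, so it causes no fill-in among the columns of $Z_0$. Thus
$$\operatorname{mem}(Z)\le3n+2\operatorname{nnz}(Z_0)+\operatorname{mem}(Z_0)=O(n+\kappa^{-2}n\log\log n).\qquad\square$$

**5.3. Scenario trees.** We now return to the algorithm and notation of [18], where $V$ is the node set. Suppose that each node has $n$ variables and a diagonal barrier Hessian, and that there are no range or global constraints. Let the numbers of local constraints, dynamic equations, and successors per node be bounded. The KKT matrix then has $O(|V|n)$ nonzeros.

**Corollary 2.** *Fix $\kappa>1$. Under these assumptions one can choose all $U_j$ with $\operatorname{cond}(U_j)\le\kappa$ so that the matrices $U_j^{-1}$ and all factor blocks have $O(|V|\,n\log\log n)$ entries. If $F_j^x=e^*$ in every node, then every choice with $\operatorname{cond}(U_j)\le\kappa$ gives symbolic Cholesky factors $L_j$ with $\Omega(|V|\,n\log\log n)$ entries in total.*

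*Proof.* Updates from successors can only enlarge the symbolic pattern, so Theorem 1 gives the lower bound.

For the upper bound we may assume that $n$ is large. Apply Theorem 3 to $F_j^x$ stacked with the dynamics blocks $G_k$ of all successors $k$ of $j$. Complete the result to a basis of $N(F_j^x)$ by $O(1)$ orthonormal columns orthogonal to it, placed last. The projected blocks $G_{k2}$ vanish outside these columns, and this is known a priori. The successor updates are therefore confined to a trailing block of bounded order, and $L_j$ has $O(n\log\log n)$ entries. Every other factor block has a bounded number of rows or columns. □

**5.4. Summary.** Table 1 collects the results for a budget equation. Its first row is earlier work. An orthogonal matrix of order $n$ with a full column has $\Omega(n\log n)$ nonzeros [2], Lemma 1 transfers this bound to the factor, and the Haar basis attains it.

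TABLE 1. Smallest symbolic Cholesky factor for one budget equation and a diagonal Hessian.

| Bound on $\operatorname{cond}(Z)$ | Entries | Source |
|---|---|---|
| $1$ | $\Theta(n\log n)$ | [2] |
| fixed $\kappa>1$ | $\Theta(n\log\log n)$ | Theorems 1, 3 |
| any $\kappa\ge2$ | $\Theta(n+\kappa^{-2}n\log\log n)$ | Theorem 4 |
| none | $\Theta(n)$ | Sect. 2.1 |

In particular, a factor of linear size exists precisely when a condition number of order $\sqrt{\log\log n}$ is allowed.

## 6. Conclusions

No rule for choosing the local projections can deliver both bounded conditioning and symbolic Cholesky factors of linear size, even for one constraint with unit coefficients. For diagonal Hessians, however, any fixed condition number above 1 can be had within a factor $O(\log\log(n/m))$ of the unrestricted bound $O(mn)$. These statements are asymptotic, and we have not tried to make the constants small enough for practical use.

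Two questions remain. If $m\to\infty$ and $m=o(\log n)$, our worst-case bounds for fixed $\kappa>1$ are $\Omega(n(m+\log\log n))$ and $O(mn\log\log n)$, and they do not match. For many constraints we have also not determined the optimal dependence on $\kappa$.
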